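# A Known Gap Is Not Enough: Nearly Tight Bounds for Variance-Dependent Exploration in Streaming Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification in multi-pass streaming multi-armed bandits when the gap $\Delta$ between the two best arms is known and the arms have different variances. Karpov and Wang showed that a known gap makes $O(\log n)$ passes sufficient for $\tilde O(\sum_i 1/\Delta_i^2)$ arm pulls, however small $\Delta$ is. The optimal offline sample complexity, however, depends on the variances and can be far below this sum.

We prove that their guarantee cannot be improved to the variance-dependent sample complexity, and we determine what replaces it. If the variances span a ratio $\kappa$, the best multiplicative sample overhead of a small-memory $P$-pass algorithm is
$$\min_{0\le k<P}\big(n^{2^k}\kappa\big)^{1/(2^k(P-k+1)-1)},$$
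up to a factor $\mathrm{poly}(P)\log(n\log 2\kappa)$. Thus overhead about $R$ takes $\log_R n+\log_2(1+\log_R\kappa)$ passes. A memory of $m$ arms removes the polynomial dependence on $\kappa$ exactly when $P(m+2)\ge n$. For rewards in $[0,1]$ with unknown variances, we find the pass complexity up to constant factors. It contains a $\log\log(1/\Delta)$ term even though $\Delta$ is known.

## 1 Introduction

In pure exploration for multi-armed bandits (MABs), an algorithm samples $n$ reward distributions and must find the one with the largest mean. Let $\Delta_i$ be the gap between the best arm and arm $i$. Let $\Delta$ be the smallest gap, which we also assign to the best arm. When all arms are equally noisy, $\sum_i\Delta_i^{-2}$ pulls are necessary and nearly sufficient [MT04, KKS13]. The remaining gap-entropy factor was determined recently [AKL26, YZZ26].

Arms of small variance are cheaper to evaluate. For rewards in $[0,1]$ with unknown variances $\sigma_i^2$, Lu, Tao, and Zhang [LTZ21] showed that the optimal bound in terms of gaps and variances is, up to doubly logarithmic factors,
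$$H_{\rm var}=\sum_{i=1}^n\Big(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big).$$

In the streaming model of Assadi and Wang [AW20], the arms arrive in sequence and only a few can be stored. Given $\Delta$, one pass achieves the worst-case bound $O(n/\Delta^2)$ [AW20], but not the instance-sensitive bound [AW22]. Without $\Delta$, about $\log(1/\Delta)$ passes are sufficient [JHTX21] and necessary [AW24].

Karpov and Wang [KW25] treated multiple passes with known $\Delta$. Their algorithm uses $P+1$ passes and $\tilde O(n^{2/P}\sum_i\Delta_i^{-2})$ pulls. They also proved that logarithmic overhead needs $\Omega(\log n/\log\log n)$ passes. A known gap therefore removes the gaps from the pass complexity altogether. Their benchmark ignores the variances, which leaves the following question.

> *Does a known gap still give a pass complexity independent of $\Delta$ when the target is the variance-dependent sample complexity?*

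Two considerations suggest different answers.

- The algorithm of [KW25] searches geometrically through the possible costs of the instance. With unequal variances these costs range from $1/\Delta$ to $n/\Delta^2$, so the search takes $\log(n/\Delta)$ passes.
- A streaming algorithm can adapt after every pull, and it can learn the variances. The wider range might therefore cost nothing.

### 1.1 Our Contributions

The answer lies between these two possibilities. We first suppose that variance bounds $v_i$ are given and lie within a ratio $\kappa$ of each other. The *overhead* of an algorithm is its sample complexity divided by $H=\sum_i(1+v_i/\Delta_i^2)$. Define
$$\rho_P(n,\kappa)=\min_{0\le k\le P-1}\big(n^{2^k}\kappa\big)^{1/(2^k(P-k+1)-1)}.\tag{1}$$

> **Result 1** (Lower bound, informal version of Theorem 1). Every $P$-pass algorithm that stores $o(n/P)$ arms has overhead $\Omega(\rho_P(n,\kappa)/P^3)$, even if it knows $\Delta$ and the noise distribution of every arm.

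> **Result 2** (Upper bound, informal version of Theorem 2). There is a $P$-pass algorithm that pulls only the arriving arm and has overhead $\rho_P(n,\kappa)\cdot\mathrm{poly}(P)\log(n\log 2\kappa)$.

For example, $\rho_1=n\kappa$ and $\rho_2=\min\{(n\kappa)^{1/2},(n^2\kappa)^{1/3}\}$. The setting of [KW25] is $\kappa=1$, where $\rho_P=n^{1/P}$. Up to rounding, $\rho_P$ falls below $R$ when $P$ reaches
$$\Phi(R)=\log_R n+\log_2(1+\log_R\kappa).$$
A geometric schedule corresponds to the term $k=0$ in (1) and needs $\log_R n+\log_R\kappa$ passes. The optimal dependence on $\kappa$ is exponentially smaller.

We also find the exact memory at which the obstruction disappears.

> **Result 3** (Memory threshold, informal version of Theorems 1 and 3). If $P(m+2)\ge n$, then $P$ passes and $m$ stored arms achieve overhead $O(n\log(n\log 2\kappa))$. If $P(m+2)<n$, the overhead is at least $\kappa^{1/(2^P-1)}/\mathrm{poly}(n)$.

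By Result 2, the exponent $1/(2^P-1)$ is attained with no stored arm. Extra memory thus leaves the exponent unchanged until the threshold, where it drops to zero.

Finally, we answer the question above for bounded rewards.

> **Result 4** (Unknown variances, informal version of Corollary 5). Let $\Delta\le1/n$, $m\le n/\log_2 n$, and $R\ge\mathrm{poly}(\log n,\log\log(1/\Delta))$. The number of passes needed to find the best arm with $R\cdot H_{\rm var}$ pulls is
> $$\Theta\Big(1+\log_R n+\min\Big\{\frac n{m+1},\ \log\big(1+\log_R\tfrac1\Delta\big)\Big\}\Big).$$

| Passes | Benchmark | Overhead | Stored arms | Reference |
|---|---|---|---|---|
| $P+1$ | $\sum_i\Delta_i^{-2}$ | $\tilde O(n^{2/P})$ | $O(1)$ | [KW25] |
| $\Omega(\log n/\log\log n)$ | $\sum_i\Delta_i^{-2}$ | $O(\log n)$ | $o(n/\log^3n)$ | [KW25] |
| $P$ | $H$ | $\tilde\Theta(\rho_P(n,\kappa))$ | $0$ to $o(n/P)$ | Results 1, 2 |
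| $P$ | $H$ | $\Omega(\kappa^{1/(2^P-1)}/n^5)$ | $m<n/P-2$ | Result 3 |
| $P$ | $H$ | $\tilde O(n)$ | $m\ge n/P-2$ | Result 3 |

*Table 1: Bounds with known $\Delta$. Tildes hide polynomials in $P$, $\log n$, and $\log\log\kappa$.*

Two gaps remain. Results 1 and 2 differ by the factor just described. For unknown variances, we do not determine the constant in front of $\log_R n$.

### 1.2 Our Techniques

**Lower Bound.** We arrange batches in reverse order, as in [AKP22, AW24]. We plant a *pair* of good arms so that $\Delta$ reveals nothing, as in [KW25]. The new element is the choice of variances.

Scale the variances to $[1,\kappa]$, and scale costs so that resolving an arm of variance $w$ to accuracy $\Delta$ costs $w$. Suppose all arms look tied after the algorithm has spent $Rb$. Two arms of variance $w$ can still hide an advantage of $\Delta\sqrt{nw/(Rb)}$. An instance containing such a pair costs only about $w+\kappa Rb/w$. Optimizing $w$ gives the recursion
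$$b\mapsto\max\{\sqrt{R\kappa b},\,Rb\}.$$
Each step takes a pass, and $b$ must grow from $1$ to $n\kappa$. Repeated square roots also occur in batched and streaming regret bounds [PRCS16, AKP22, HYZ25], where they come from the time horizon.

**Upper Bound.** As in [AKP22], we sample each arm until it falls below the best lower confidence bound or reaches a cap. Our caps depend on a running count of the work done. As the count grows, the common precision cap *decreases*, and every arm also receives a $1/n$ share of the count.

If many noisy arms remain tied, the count becomes large. A best arm of small variance is then measured accurately, and the noisy arms are eliminated on their next visit. A best arm of large variance makes the instance expensive enough to justify the work.

With larger memory, we process the arms in almost increasing order of variance. This takes about $n/m$ passes, as in multi-pass sorting [MP80].

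## 2 Preliminary

### 2.1 Notation

There are $n\ge2$ arms. Arm $i$ has mean $\mu_i$ and variance $\sigma_i^2$, and $\star$ is the unique best arm. We write $\Delta_i=\mu_\star-\mu_i$ for $i\ne\star$, and $\Delta_\star=\Delta=\min_{i\ne\star}\Delta_i$. We regard the rewards of each arm as drawn in advance on an infinite tape. Appendix A lists the standard inequalities we use.

### 2.2 The Streaming Multi-armed Bandits Model

We use the model of [AW24, KW25]. The arms arrive in an adversarial order that is the same in every pass. The algorithm may pull the arriving arm and any arm in its memory. The memory starts empty and holds at most $m\ge0$ arms. An arm can enter it only while arriving. Statistics are free, the output is an index, and the algorithm may be randomized. It knows $n$ and $\Delta$.

We consider two settings.

- **Known variances.** The algorithm is given $v_0>0$, $\kappa\ge1$, and bounds $v_i\in[v_0,\kappa v_0]$ with $\sigma_i^2\le v_i$. The benchmark is $H=\sum_i(1+v_i/\Delta_i^2)$.
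- **Bounded rewards.** The rewards lie in $[0,1]$ and no variance information is given. The benchmark is $H_{\rm var}$.

An algorithm has *overhead $R$ with error $\delta$* if, on every instance, with probability at least $1-\delta$ it outputs $\star$ and makes at most $R$ times the benchmark number of pulls.

## 3 Technical Lemmas for the Lower Bound

Our hard instances need bounded noise whose scale is independent of the mean, which Bernoulli arms do not provide. Let $Z$ have density $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Then $Z$ has mean zero and variance at most one.

**Lemma 3.1.** *Consider $N$ independent samples, each of the form $\mu+\sqrt v\,Z$ with its own mean $\mu$. Changing each mean by at most $a$ changes their joint law by at most $\frac\pi2a\sqrt{N/v}$ in total variation.*

*Proof.* The function $\sqrt f$ is Lipschitz on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. Hence $\|\sqrt{f(\cdot-t)}-\sqrt f\|_2\le\pi|t|/2$. Apply Fact A.2 with $|t|\le a/\sqrt v$. ∎

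The next lemma is our only use of the streaming constraint. Let the stream consist of batches $\mathcal B_{P+1},\mathcal B_P,\dots,\mathcal B_1$, in this order. Given integers $0=T_0\le T_1\le\dots\le T_P$, let *stage $p$* consist of pulls number $T_{p-1}+1,\dots,T_p$.

**Lemma 3.2.** *Consider a run with $P$ passes, memory $m$, and more than $T_P$ pulls. Suppose stage $1$ pulls an arm of $\mathcal B_1$, and stage $p$ pulls more than $m$ distinct arms of $\mathcal B_p$ for each $2\le p\le P$. Then at most $m$ distinct arms of $\mathcal B_{P+1}$ are pulled after stage $P$.*

*Proof.* During a period in which the arriving arm is never in $\mathcal B_p$, the only available arms of $\mathcal B_p$ are those stored at its start. There are at most $m$ of these, and none at the start of the run.

So for each $p\le P$, the arriving arm lies in $\mathcal B_p$ at some moment between pulls $T_{p-1}$ and $T_p$. Since $\mathcal B_{p+1}$ precedes $\mathcal B_p$, these $P$ moments lie in strictly increasing passes. The last one is in pass $P$, after $\mathcal B_{P+1}$ has arrived for the final time. ∎

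We also need some properties of $\rho_P$. For $R>1$, the $k$-th term of (1) is at most $R$ exactly when
$$R^{P-k+1}(R\kappa)^{-2^{-k}}\ge n.\tag{2}$$
The same equivalence holds with both inequalities reversed.

**Lemma 3.3.** *Let $Q=\rho_P(n,\kappa)$.*

*(a) For $R>1$, if $P\ge\Phi(R)$ then $Q\le R$. If $Q\le R$ then $P\ge\Phi(R)-0.1$.*

*(b) $\kappa^{1/(2^P-1)}\le Q\le n\kappa^{1/(2^P-1)}$.*

*(c) There are numbers $1=b_1<\dots<b_{P+1}=n\kappa$ with $b_p\min\{b_p,\kappa\}\ge Q\kappa b_{p-1}$ for all $p\ge2$.*

*Proof.* (a) Put $x=1+\log_R\kappa$ and $u=k-\log_2x$. Taking logarithms turns (2) into
$$P\ge\Phi(R)+u+2^{-u}-1.$$
The function $u+2^{-u}$ always exceeds $0.9$, which gives the second claim. It is at most $1$ on $[-1,0]$. The choice $k=\lfloor\log_2x\rfloor<\Phi(R)$ therefore gives the first claim.

(b) The lower bound follows from $2^k(P-k+1)\le2^P$. For the upper bound, take $k=P-1$.

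(c) Set $b_1=1$ and $b_{p+1}=\max\{\sqrt{Q\kappa b_p},Qb_p\}$. This sequence increases because $Q>1$, and it satisfies the required inequality. The square root attains the maximum exactly when $b_p\le\kappa/Q$. It is thus used in the first $k$ steps, for some $0\le k\le P$, and
$$b_{P+1}=Q^{P-k}(Q\kappa)^{1-2^{-k}}=\kappa\,Q^{P-k+1}(Q\kappa)^{-2^{-k}}.$$
Now $Q$ is at most the $k$-th term of (1). This also holds for $k=P$, since that term exceeds the term for $k=P-1$. The reverse form of (2) gives $b_{P+1}\le n\kappa$. Finally, raise $b_{P+1}$ to $n\kappa$. ∎

## 4 Lower Bound: A Sample-Memory-Pass Trade-off with Known Gap and Unequal Variances

Assume $\Delta\le1/(8\sqrt{n\kappa})$. Take $Q$ and $b_p$ from Lemma 3.3. The batch sizes will be chosen later.

> **The hard family.**
>
> 1. **Parameters.** Let $v_0=1/(64\kappa)$ and $U=v_0/\Delta^2\ge n$. Let $w_p=\min\{b_p,\kappa\}$ and $\chi_p=\Delta\sqrt{n\kappa/b_p}\in[\Delta,1/8]$.
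> 2. **Batches.** The stream is $\mathcal B_{P+1},\dots,\mathcal B_1$. Arm $i\in\mathcal B_p$ has $v_i=v_0w_p$ and rewards $\mu_i+\sqrt{v_i}\,Z$.
> 3. **Base instance $\mathcal I_0$.** The last arm has mean $1/2$. All other arms have mean $1/2-\Delta$.
> 4. **Pair instances $\mathcal I_{ij}$.** For $p\le P$ and $i<j$ in $\mathcal B_p$, change the means of $i$ and $j$ in $\mathcal I_0$ to $1/2+\chi_p$ and $1/2+\chi_p+\Delta$.
> 5. **Single instances $\mathcal I_i$.** For $i\in\mathcal B_{P+1}$, change the mean of $i$ in $\mathcal I_0$ to $1/2+\Delta$.

All these instances have rewards in $[0,1]$, gap exactly $\Delta$, and the same noise distributions.

**Observation 4.1.** *A pair instance in batch $p$ has $H\le4b_pU$. If $\kappa=1/(64\Delta)$, it also has $H_{\rm var}\le13b_pU$.*

*Proof.* Every arm outside the pair has gap at least $\chi_p$, so
$$\sum_l\frac{v_l}{\Delta_l^2}\le2w_pU+\frac{n\kappa v_0}{\chi_p^2}\le3b_pU.$$
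The first claim follows from $n\le U$. For the second, $U=1/\Delta$ and $n/\chi_p^2=64b_pU$. Hence $\sum_l1/\Delta_l\le2U+n/(8\chi_p^2)\le10b_pU$. ∎

**Theorem 1** (Formalization of Result 1 and the lower bound in Result 3). *Let $\Delta\le1/(8\sqrt{n\kappa})$. Suppose a $P$-pass algorithm with memory $m$ has overhead $R$ with error $\delta$ for known variances.*

*(a) If $n\ge10(P+1)(m+1)$ and $\delta\le1/(100P)$, then $R=\Omega(\rho_P(n,\kappa)/P^3)$.*

*(b) If $n>P(m+2)$ and $\delta\le1/(3n^2)$, then $R=\Omega(\rho_P(n,\kappa)/n^5)$.*

*For bounded rewards and $\Delta\le\min\{1/n,1/64\}$, both statements hold with $\kappa=1/(64\Delta)$.*

We treat the two settings together. Let $T_0=0$ and $T_p=\lfloor13Rb_pU\rfloor$ for $1\le p\le P$. Fix $\lambda>0$. An arm of $\mathcal B_p$ becomes *heavy* once it has been pulled more than $\lambda T_{p-1}$ times. Until then it is *light*. Define the following events.

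- For $p\le P$ and $i<j$ in $\mathcal B_p$, the event $A_{ij}$ says that the run makes more than $T_p$ pulls, and both $i$ and $j$ are light after the first $T_p$ pulls.
- For $i\in\mathcal B_{P+1}$, the event $A_i$ says that $i$ never becomes heavy and is not output.

Write $\Pr_0$ for probability under $\mathcal I_0$, and let $\eta=25\sqrt{\lambda Rn/Q}$.

**Lemma 4.2.** *Each event $A_{ij}$ and $A_i$ has $\Pr_0$-probability at most $\delta+\eta$.*

*Proof.* On $\mathcal I_{ij}$, the event $A_{ij}$ violates the sample bound, by Observation 4.1. On $\mathcal I_i$, the event $A_i$ means that the best arm is not output. So each event has probability at most $\delta$ on its own instance.

Let $p$ be the batch of the changed arms. The event is determined by the algorithm's random seed, the unchanged tapes, and the first $\lfloor\lambda T_{p-1}\rfloor$ entries of the changed tapes. If $p=1$, it does not depend on the changed tapes at all.

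If $p\ge2$, at most two means change, each by at most $\chi_p+2\Delta\le3\chi_p$. By Lemmas 3.1 and 3.3(c), the squared total variation distance is at most
$$\frac{\pi^2}4\cdot9\chi_p^2\cdot\frac{26\lambda Rb_{p-1}U}{v_0w_p}\le625\,\lambda Rn\,\frac{\kappa b_{p-1}}{b_pw_p}\le\eta^2.\qquad∎$$

*Proof of Theorem 1.* All runs below are on $\mathcal I_0$.

**(a)** Give each batch at least $g=\lfloor n/(P+1)\rfloor\ge10(m+1)$ arms, and set $\lambda=10/g$. At most $g/10$ arms of $\mathcal B_p$ can become heavy within the first $T_{p-1}$ pulls. Suppose for contradiction that $\eta\le1/(100P)$.

For $p\le P$, let $F_p$ be the event that the run makes more than $T_p$ pulls and at least half of $\mathcal B_p$ is light after $T_p$ pulls. On $F_p$, at least a fifth of the events $A_{ij}$ of that batch occur, since $g\ge10$. Lemma 4.2 gives
$$\Pr\nolimits_0[F_p]\le5(\delta+\eta)\le\frac1{10P}.$$
So with probability at least $0.9$, no $F_p$ occurs.

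Consider such a run. If it makes more than $T_P$ pulls, then more than $g/2-g/10>m$ arms of $\mathcal B_p$ become heavy in stage $p$, for every $p\le P$. By Lemma 3.2, at most $g/10+m$ arms of $\mathcal B_{P+1}$ ever become heavy. The same bound holds if the run makes at most $T_P$ pulls.

At most one further arm is output, and $g/10+m+1\le g/5$. Thus at least four fifths of the events $A_i$ occur. Some $i$ therefore has $\Pr_0[A_i]\ge0.72$, contradicting Lemma 4.2.

Hence $\eta>1/(100P)$. Since $\lambda n\le40P$, this gives $R=\Omega(Q/P^3)$.

**(b)** Let $|\mathcal B_1|=2$, and let $|\mathcal B_p|=m+2$ for $2\le p\le P$. This leaves at least $m+1$ arms for $\mathcal B_{P+1}$. Set $\lambda=1$, so that no arm of $\mathcal B_p$ becomes heavy within the first $T_{p-1}$ pulls.

Suppose $\eta\le1/(3n^2)$. The events $A_{ij}$, the events $A_i$, and failure on $\mathcal I_0$ number at most $\binom n2+n+1\le n^2$. By a union bound, some run avoids them all.

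This run outputs the last arm. Since no $A_i$ occurs, every arm of $\mathcal B_{P+1}$ becomes heavy, and so is pulled after pull $T_P$. Since no $A_{ij}$ occurs, all but at most one arm of $\mathcal B_p$ become heavy in stage $p$, for each $p\le P$. This contradicts Lemma 3.2.

Hence $\eta>1/(3n^2)$, which gives $R=\Omega(Q/n^5)$. ∎

**Remark 4.3** (Expected sample complexity). Suppose an algorithm succeeds with probability $1/2$ and makes at most $R$ times the benchmark number of pulls in expectation. By Markov's inequality, Lemma 4.2 holds for the events $A_{ij}$ with $100PR$ in place of $R$ and $\delta=1/(100P)$. For the events $A_i$, its proof gives $1/2+\eta$, which is below $0.72$ when $\eta\le1/(100P)$. Part (a) then yields $R=\Omega(\rho_P/P^4)$.

## 5 Upper Bound: A Multi-pass Algorithm That Stores No Arm

Let $J=\lceil\log_2(n\kappa)\rceil$ and $\Lambda=\lceil8\ln(n(J+1)/\delta)\rceil$. Thus $\Lambda=O(\log(n\log(2\kappa)/\delta))$.

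**Theorem 2** (Formalization of Result 2). *For known variances and every $P\ge1$, there is a $P$-pass algorithm with $m=0$ that has overhead $O(P\Lambda\,\rho_P(n,\kappa))$ with error $\delta$.*

For use in Section 7, we work with an accuracy parameter $\gamma\ge\Delta$. We find a set that contains $\star$ and contains only arms with $\mu_\star-\mu_i<\gamma$. For $\gamma=\Delta$, this set is $\{\star\}$. Put
$$w_i=\frac{v_i}{v_0},\qquad z_i=\min\Big\{1,\frac{\gamma^2}{\Delta_i^2}\Big\},\qquad h=\sum_iw_iz_i,\qquad H_\gamma=n+\frac{v_0h}{\gamma^2}.$$
Then $H_\Delta=H$. The two best arms have $z_i=1$, so in particular $h\ge w_\star\ge1$.

**Tests.** The *levels* are $2^{-J},\dots,1/2,1$. For $x\ge2^{-J}$, let $[x]$ be the smallest level that is at least $\min\{1,x\}$. Note that $[x]\le2\min\{1,x\}$.

To *test* arm $i$ at level $\tau$, take the median of $\Lambda$ independent averages of $\lceil100v_i\tau/\gamma^2\rceil$ rewards each. This is the standard median-of-means estimator (see, e.g., [AMS99]). Record the closed interval of radius $r(\tau)=\gamma/(5\sqrt\tau)$ around it.

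Each arm has $\Lambda$ reward sequences, and all its tests use prefixes of them. If $\tau_i$ is the highest level at which arm $i$ is tested, the total number of pulls is at most
$$\Lambda\Big(n+\frac{100v_0}{\gamma^2}\sum_iw_i\tau_i\Big).\tag{3}$$

Let $\ell$ be the largest lower endpoint recorded so far. An arm is *active* as long as none of its intervals lies strictly below $\ell$.

**Parameters.** Let $R=\rho_P(n,\kappa)$, let $k$ attain the minimum in (1), and put $q=k+1$. Define
$$\theta=\frac{R^2}n(R\kappa)^{-2^{1-q}},\qquad e_p=\frac1{1-2^{1-p}},\qquad\phi_p(C)=\frac{R^2}n\Big(\frac CR\Big)^{1-e_p}\quad(p\ge2).$$
Each $\phi_p$ is decreasing. We have $\theta\ge R/(n\kappa)\ge2^{-J}$, and (2) gives $R^{P-q}\theta\ge1$.

> **Algorithm 1.** Set $C\gets R$, and set $a_i\gets2^{-J}$ for all $i$.
>
> 1. In each pass $p=1,\dots,q$, visit every active arm $i$ as it arrives.
>    - If $p=1$, test $i$ at level $a_i$.
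>    - If $p\ge2$, repeat the following *doubling* while $i$ is active and $a_i<\min\{1,\phi_p(C)\}$. Set $C\gets C+w_ia_i$, then set $a_i\gets2a_i$, then test $i$ at level $a_i$.
>    - If $i$ is still active, test it at level $[C/(nw_i)]$. This does not change $a_i$ or $C$.
> 2. In pass $q+j$, for $j=1,\dots,P-q$, test every active arm at level $[R^j\theta]$.
> 3. Return the active arms.

Initially $\sum_iw_ia_i\le1\le R$. Hence $C\ge\max\{R,\sum_iw_ia_i\}$ at all times.

Let $\mathcal E$ be the event that, for every arm and every level, the corresponding interval contains the true mean.

**Lemma 5.1.** $\Pr[\mathcal E]\ge1-\delta$.

*Proof.* By Chebyshev's inequality, each average errs by more than $r(\tau)$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the averages do so with probability at most $e^{-\Lambda/8}$. Take a union bound over the $n(J+1)$ tests. ∎

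We assume $\mathcal E$ from now on.

**Lemma 5.2.** *The arm $\star$ is always active. If an active arm $i$ has been tested at level $\tau$, and $\star$ has been tested at level $\tau'$, then*
$$\mu_\star-\mu_i\le\frac{4\gamma}{5\sqrt{\min\{\tau,\tau'\}}}\qquad\text{and}\qquad\min\{\tau,\tau'\}\le z_i.$$

*Proof.* We always have $\ell\le\mu_\star$, so $\star$ stays active. For active $i$, we have $\mu_i+2r(\tau)\ge\ell\ge\mu_\star-2r(\tau')$. This gives the first inequality. The second follows because levels are at most $1$ and $z_\star=1$. ∎

We next show that the first $q$ passes make enough progress, whatever values the counter takes.

**Lemma 5.3.** *After pass $q$, every active arm has been tested at a level of at least $\min\{1,\theta\}$.*

*Proof.* If $q=1$, this follows from $R/(nw_i)\ge R/(n\kappa)=\theta$.

Otherwise, let $C$ be the counter at the end of the arm's visit in pass $q$. The arm has been tested at levels of at least $\min\{1,\phi_q(C)\}$ and $\min\{1,C/(n\kappa)\}$. For $\beta=2^{1-q}$, we have $(1-e_q)(1-\beta)=-\beta$. Therefore
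$$\max\Big\{\phi_q(C),\frac C{n\kappa}\Big\}\ge\phi_q(C)^{1-\beta}\Big(\frac C{n\kappa}\Big)^\beta=\theta.\qquad∎$$

The main step is to bound the counter by the cost of the instance.

**Lemma 5.4.** *At all times, $C\le4qRh$.*

*Proof.* We classify each doubling by the values just before it.

A doubling at most doubles $C$. So after all doublings made with $C<Rh$, we have $C\le2Rh$. Doublings with $a_i\le z_i$ add at most $2\sum_iw_iz_i=2h$ in total, by a geometric sum. Call the remaining doublings *wasteful*. They have $C\ge Rh$ and $z_i<a_i<1$, so none of them involves $\star$.

Split each of the passes $2,\dots,q$ into two segments, one before and one after the visit to $\star$. We show that wasteful doublings add at most $2Rh$ per segment. This suffices, because $2Rh+2h+4(q-1)Rh\le4qRh$.

Fix a segment of pass $p$. Let $K$ be the set of arms with a wasteful doubling in it, and let $W=\sum_{i\in K}w_i$. Let $C'=Ry$ be the counter at the end of the last visit to $\star$ before the segment. Then $y\ge1$. We bound $W$ in two ways.

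*First bound.* At that visit, $\star$ was tested at level $\tau'=[C'/(nw_\star)]$. At a wasteful doubling of $i$, Lemma 5.2 gives $\min\{a_i,\tau'\}\le z_i<a_i<1$. Hence $\tau'\le z_i<1$, and so
$$z_i\ge\tau'\ge\frac{C'}{nw_\star}\ge\frac{C'}{nh}.$$
Since $h\ge\sum_{i\in K}w_iz_i$, we obtain
$$W\le\frac nR\cdot\frac{h^2}y.\tag{4}$$

*Second bound, for $p\ge3$.* The stream order is fixed. Hence every $i\in K$ had its visit of pass $p-1$ before the visit to $\star$ that defines $C'$. The loop for $i$ ended with $i$ active and $a_i<1$, because $i$ is doubled again later. The counter was then at most $C'$, so the loop ended with $a_i\ge\phi_{p-1}(C')$. The invariant $C\ge\sum_iw_ia_i$ now gives $C'\ge W\phi_{p-1}(C')$, that is,
$$W\le\frac nR\,y^{e_{p-1}}.\tag{5}$$

For $e>0$, we have $\min\{h^2/y,y^e\}\le h^{2e/(1+e)}$. Also $2e_{p-1}/(1+e_{p-1})=e_p$. So (4) and (5) imply
$$W\le\frac nR\,h^{e_p}.$$
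For $p=2$, the same bound follows from (4) alone, since $e_2=2$.

Every wasteful doubling in the segment has $a_i<\phi_p(C)\le\phi_p(Rh)$. By a geometric sum, these doublings add at most
$$2W\phi_p(Rh)\le2\cdot\frac nRh^{e_p}\cdot\frac{R^2}nh^{1-e_p}=2Rh.\qquad∎$$

Step 2 is geometric elimination, as in [KW25].

**Lemma 5.5.** *Let $R>1$, $\theta\ge2^{-J}$, and let $s\ge0$ be an integer with $R^s\theta\ge1$. Suppose every active arm has been tested at a level of at least $\min\{1,\theta\}$. Then $s$ passes at levels $[R\theta],\dots,[R^s\theta]$ increase $\sum_iw_i\tau_i$ by at most $2Rh$. Afterwards, every active arm has $\mu_\star-\mu_i<\gamma$.*

*Proof.* An arm tested in the $j$-th of these passes has $\min\{1,R^{j-1}\theta\}\le z_i$, by Lemma 5.2. Its new level is therefore at most $2Rz_i$. At the end, every active arm has been tested at level $1$, and Lemma 5.2 gives the last claim. ∎

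**Finalizing the proof of Theorem 2.** The algorithm makes $P$ passes and pulls only the arriving arm. Lemmas 5.1, 5.2, 5.3, and 5.5 give correctness.

Let $C$ be the final counter. Tests at the levels $a_i$ contribute at most $C$ to $\sum_iw_i\tau_i$. The other tests of Step 1 contribute at most $2C/n$ per arm. By Lemmas 5.4 and 5.5,
$$\sum_iw_i\tau_i\le3C+2Rh\le14PRh.$$
By (3), the algorithm makes $O(P\Lambda RH_\gamma)$ pulls. Take $\gamma=\Delta$. ∎

**Remark 5.6.** Even when $\mathcal E$ fails, (3) is $O(\Lambda n\kappa H)$. With $\delta\le1/(n\kappa)$, Theorem 2 therefore also bounds the expected number of pulls.

## 6 Upper Bound: An Algorithm at the Memory Threshold

**Theorem 3** (Formalization of the upper bound in Result 3). *For known variances and $1<R\le n$, there is an algorithm with memory $m$ that makes*
$$\Big\lceil\frac n{m+2}\Big\rceil+\lceil\log_Rn\rceil-1$$
*passes and has overhead $O(\Lambda R)$ with error $\delta$.*

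Taking $R=n$ shows that the condition $n>P(m+2)$ in Theorem 1(b) is exact.

*Proof.* We use the tests and notation of Section 5, now with $\theta=R/n$, and we assume $\mathcal E$. To *process* an arm, test it at level $2^{-J}$. Then keep doubling its level and testing it while it is active and its level is below $\theta$.

In each pass, select the $m+2$ unprocessed arms with the smallest $w_i$, or all of them if fewer remain. Store the selected arms until the second-to-last one arrives. Process that arm and the stored arms, in increasing order of $w_i$. Process the last selected arm when it arrives. This uses memory $m$. Whenever an arm is processed, at most one unprocessed arm has smaller weight.

An arm with $w_i\le h$ contributes at most $2\theta h=2Rh/n$ to $\sum_iw_i\tau_i$.

Now suppose $w_i>h$. The two best arms both have weight at most $h$, so one of them, say $t$, was processed before $i$. Either $t$ reached a level of at least $\theta$, or it became inactive and $\ell>\mu_t$. In both cases,
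$$\ell\ge\mu_t-2r(\theta)\ge\mu_\star-\gamma-2r(\theta).$$
If $i$ remains active at a level $\tau<\theta$, then $\Delta_i\le\gamma+4r(\tau)\le2\gamma/\sqrt\tau$. Hence $\tau\le4z_i$, and processing stops at a level of at most $8z_i+2^{-J}$.

After $\lceil n/(m+2)\rceil$ passes, we thus have $\sum_iw_i\tau_i\le2Rh+8h+1$. Apply Lemma 5.5 with $s=\lceil\log_Rn\rceil-1$. By (3), the total number of pulls is $O(\Lambda RH_\gamma)$. Take $\gamma=\Delta$. ∎

## 7 Bounded Rewards with Unknown Variances

In this section, $\Lambda$ is defined with $\kappa=2/\Delta$.

**Theorem 4.** *For bounded rewards and $\Delta\le1/n$, the following overheads are achievable with error $\delta$.*

*(a) With $P$ passes and $m=0$, overhead $O\big(\Lambda(n+P\rho_P(n,2/\Delta))\big)$.*

*(b) For $R\ge2$ and memory $m$, overhead $O(P\Lambda R)$ with*
$$P\le3\log_Rn+\min\Big\{\frac n{m+2},\ \log_2\Big(1+\log_R\frac2\Delta\Big)\Big\}+3$$
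*passes.*

Part (a) matches Theorem 1(a) up to $\mathrm{poly}(P)\Lambda$ whenever $\rho_P\ge n$. This holds, for example, when $\Delta\le n^{-2^P}$.

*Proof.* We estimate variances from paired samples, as in [LTZ21]. Fix a scale $\gamma\in[\Delta,1]$. For two fresh rewards $X,X'$ of arm $i$, the variable $Y=(X-X')^2/2$ lies in $[0,1/2]$. It has mean $\sigma_i^2$ and variance at most $\sigma_i^2/2$.

Let $\bar Y$ average $t$ independent copies, and put $v_i=2\bar Y+\gamma\in[\gamma,2]$. Apply Bernstein's inequality with deviation $(\sigma_i^2+\gamma)/2$. Except with probability $2e^{-t\gamma/5}$,
$$\sigma_i^2\le v_i\le3\sigma_i^2+2\gamma.$$
We use $O(n\log n)$ such estimates in all. Taking $t=O(\Lambda/\gamma)$ and enlarging $\Lambda$ by a constant factor makes every estimate and test succeed with probability at least $1-\delta$.

Use these bounds with $v_0=\gamma$ and $\kappa=2/\Delta$. Since $\Delta_i\le1$,
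$$H_\gamma\le\sum_i\Big(1+\frac{3\sigma_i^2+2\gamma}{\max\{\Delta_i,\gamma\}^2}\Big)\le3H_{\rm var}.$$
Algorithm 1 first needs $v_i$ when arm $i$ arrives, so estimation costs it no extra pass. The algorithm of Theorem 3 needs one extra pass.

For (a), take $\gamma=\Delta$. Estimation costs $O(\Lambda n/\Delta)=O(\Lambda nH_{\rm var})$ pulls. Then apply Algorithm 1.

For (b), start with $\gamma_0=n\Delta$. Estimation now costs only $O(\Lambda H_{\rm var})$ pulls. Run Algorithm 1 with $\lceil\Phi(R)\rceil$ passes, or the algorithm of Theorem 3 with parameter $\min\{R,n\}$, whichever takes fewer passes. By Lemma 3.3(a) and the proofs of Theorems 2 and 3, this costs $O(P\Lambda RH_{\rm var})$ pulls. It retains $\star$ and leaves only arms with $\mu_\star-\mu_i<\gamma_0$.

Then make $\lceil2\log_Rn\rceil$ more passes, with $\gamma_j=\max\{\Delta,\gamma_0R^{-j/2}\}$. In the $j$-th pass, estimate the variance of each surviving arm at scale $\gamma_j$. Estimate its mean to within $\gamma_j/5$ by a fresh test. Keep the arms whose estimates are within $2\gamma_j/5$ of the largest.

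This retains $\star$ and leaves only arms with $\mu_\star-\mu_i<\gamma_j$. Every arm sampled in this pass has $\Delta_i\le\gamma_{j-1}\le\sqrt R\,\gamma_j$. Its cost is therefore
$$O\Big(\Lambda\Big(\frac{\sigma_i^2}{\gamma_j^2}+\frac1{\gamma_j}\Big)\Big)=O\Big(\Lambda R\Big(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big)\Big).$$
The last scale is $\Delta$, so only $\star$ remains. ∎

**Corollary 5** (Formalization of Result 4). *There is an absolute constant $c$ with the following property. Let $\Delta\le\min\{1/n,1/64\}$, $m\le n/\log_2n$, $L=\log_2(n\log_2(1/\Delta))$, and $R\ge L^c$. For bounded rewards, the least number of passes that achieves overhead $R$ with error $1/(100L)$ is $\Theta(1+X)$, where*
$$X=\log_Rn+\min\Big\{\frac n{m+1},\ \log_2\Big(1+\log_R\frac1\Delta\Big)\Big\}.$$

*Proof.* We have $L\ge3$ and $\Lambda=O(L)$. For large $c$, we also have $R\ge64$ and $X\le L$. Theorem 4(b) with parameter $\sqrt R$ gives $O(1+X)$ passes and overhead $O(L^2\sqrt R)\le R$.

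Conversely, suppose $P\ge1$ passes suffice. If $P>L$, then $P>X$. If $10(P+1)(m+1)>n$, then $P=\Omega(n/(m+1))=\Omega(X)$, because $\log_2n\le2n/(m+1)$.

Otherwise Theorem 1(a) applies and gives $\rho_P(n,1/(64\Delta))=O(L^3R)\le R^2$. By Lemma 3.3(a),
$$P\ge\tfrac12\log_Rn+\log_2\Big(1+\log_R\frac1\Delta\Big)-1.1.$$
Together with $P\ge1$, each case gives $P=\Omega(1+X)$. ∎

## A Standard Technical Tools

**Fact A.1** (Hoeffding and Bernstein). Let $\bar Y$ average $t$ i.i.d. variables in $[0,b]$ with variance $V$. For $x>0$,
$$\Pr[\bar Y-\mathbb E\bar Y\ge x]\le e^{-2tx^2/b^2},\qquad\Pr[|\bar Y-\mathbb E\bar Y|\ge x]\le2\exp\Big(-\frac{tx^2}{2V+2bx/3}\Big).$$

**Fact A.2** (Hellinger bound). For probability densities $f_j$ and $g_j$,
$$\mathrm{TV}\Big(\bigotimes_jf_j,\ \bigotimes_jg_j\Big)^2\le\sum_j\big\|\sqrt{f_j}-\sqrt{g_j}\big\|_2^2.$$
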